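\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf A Short Proof of the Distance Bound on the
Controllability of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This technical note concerns leader-follower networks of diffusively
coupled single integrators. For connected graphs with positive coupling
weights and any number of leaders, Yaz{\i}c{\i}o\u{g}lu, Abbas, and
Egerstedt bounded the rank of the controllability matrix from below by
the length of a longest pseudo-monotonically increasing sequence of
distance-to-leaders vectors. We give a self-contained proof of this
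theorem in two short paragraphs. The Laplacian $L$ is replaced by the
nonnegative matrix $cI-L$, with $c$ large, which enlarges the support of
a nonnegative vector by exactly one hop. This removes the analysis of the
powers of $L$ on which the earlier proofs rest. The same argument covers
strongly connected directed networks with positive weights.
\end{abstract}

\section{Introduction}
Diffusive coupling is a standard model for interacting robots, sensors,
and social agents. When inputs can be applied to only a few of the
agents, called the leaders, one would like to know how much of the state
space can be reached. Since the coupling weights are often unknown, it is
useful to have answers that depend only on the interaction graph.

Such answers have been obtained from \emph{equitable partitions} (e.g.,
\cite{Rahmani09}), \emph{matchings} (e.g., \cite{Liu11}), \emph{zero
forcing} (e.g., \cite{Monshizadeh14}), and \emph{graph distances} (e.g.,
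\cite{Zhang14,YAE12,YAE16,vanWaarde17}). In particular,
Yaz{\i}c{\i}o\u{g}lu, Abbas, and Egerstedt \cite[Theorem 3.2]{YAE16}
showed that, on a connected graph with positive weights, the dimension of
the controllable subspace is at least the length of any
pseudo-monotonically increasing sequence of distance-to-leaders vectors.
Later work has addressed the computation of this bound \cite{Shabbir23}
and its relation to zero forcing \cite{YSAK20} (see \cite{Ballotta26} for
a survey). Most of the proof in \cite{YAE16} goes into a lemma that
locates the first nonzero term of the sequence $[(-L)^r]_{ij}$,
$r=0,1,\dots$, where $L$ is the Laplacian. The lemma takes some work
because $L$ has entries of both signs.

The contribution of this technical note is a proof of the same bound
(Theorem~\ref{main}) that does not need this lemma. The controllable
subspace is unchanged when $-L$ is replaced by $cI-L$, and for large $c$
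the latter matrix has no negative entries. It follows at once that every
ball centered at a leader is the support of a reachable state. A
pseudo-monotonically increasing sequence lists balls each of which covers
a new node, so the corresponding states are linearly independent.

The ingredients are classical. A shift of the Laplacian is used in
\cite[Sec.~1.3.4]{BH12} to show that a connected graph of diameter $d$
has at least $d+1$ distinct Laplacian eigenvalues. Up to scaling, $cI-L$
is the Perron matrix of discrete-time consensus \cite{OFM07}. The growth
of supports under a nonnegative matrix with a positive diagonal underlies
the usual test for irreducibility \cite[Sec.~6.2]{HJ13}. The final
triangularity step is that of \cite{YAE12,YAE16}. We claim only the
shorter proof that results from combining them, which we have not found
in the literature.

Section~\ref{prelim} fixes the notation. Section~\ref{proofsec} gives the
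proof and compares it with the earlier ones, and Section~\ref{concl}
concludes the note.

\section{Preliminaries}
\label{prelim}
\subsection{Graph Theory}
Let $\mathcal{G}=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$. We
exclude self-loops, which would affect neither the distances nor the
Laplacian. We write $\mathcal{N}_i$ for the set of neighbors of $i$, and
$\dist(i,j)$ for the least number of edges on a path from $i$ to $j$. If
$\mathcal{G}$ is connected, then all distances are at most $n-1$. The
\emph{ball} of radius $r$ centered at $j$ is the set
$\{i\in V \mid \dist(i,j)\le r\}$. A node lies in the ball of radius
$r+1$ exactly when it, or one of its neighbors, lies in the ball of
radius $r$ with the same center.

Given weights $w:E\to\mathbb{R}^+$, where $\mathbb{R}^+=(0,\infty)$, the
\emph{Laplacian} is the $n\times n$ matrix with entries
\begin{equation}
\label{lap}
L_{ij}=\begin{cases}
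\sum_{h\in\mathcal{N}_i}w(i,h) & \text{if } j=i,\\
-w(i,j) & \text{if } j\in\mathcal{N}_i,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
For $x\in\mathbb{R}^n$, the inequality $x\ge 0$ is meant entrywise, and
the \emph{support} of $x$ is the set of nodes $i$ with $x_i\neq 0$. The
$i^{th}$ standard basis vector is denoted by $e_i$.

\subsection{Leader-Follower Networks}
Let $\mathcal{L}=\{l_1,\dots,l_m\}\subseteq V$ be the set of leaders. Put
$b_j=e_{l_j}$ and $B=[\,b_1\ \cdots\ b_m\,]$. The state
$x\in\mathbb{R}^n$ responds to the input $u\in\mathbb{R}^m$ according to
\begin{equation}
\dot{x}=-Lx+Bu.
\end{equation}
The states reachable from the origin form the \emph{controllable
subspace}, which is the range of the \emph{controllability matrix}
\begin{equation}
\label{gamma}
\Gamma=\begin{bmatrix} B & (-L)B & \cdots & (-L)^{n-1}B\end{bmatrix}.
\end{equation}

\section{Balls Around the Leaders and Controllability}
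\label{proofsec}
In this section, we prove the distance bound and then discuss the proof.
We begin with two definitions from \cite{YAE16}.

\begin{definition}[Distance-to-Leaders (DL) Vector]
The DL vector of a node $i$ is
$d_i=(\dist(i,l_1),\dots,\dist(i,l_m))$.
\end{definition}

\begin{definition}[Pseudo-Monotonically Increasing (PMI) Sequence]
A sequence $(d_{v_1},\dots,d_{v_k})$ of DL vectors is PMI if each
position $p$ has an index $\alpha(p)\in\{1,\dots,m\}$ with
\begin{equation}
\label{pmi}
\dist(v_p,l_{\alpha(p)})<\dist(v_q,l_{\alpha(p)})
\quad\text{for all } q>p.
\end{equation}
The largest length of a PMI sequence is denoted by $\delta_\mathcal{L}$.
\end{definition}

In words, some ball centered at a leader contains $v_p$ and misses all
the later nodes of the sequence.

\textit{Example --} Take the cycle on the nodes $1,\dots,5$, in this
order, with the leaders $l_1=1$ and $l_2=2$. The sequence
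\[
(d_1,d_2,d_5,d_3,d_4)=\big((0,1),(1,0),(1,2),(2,1),(2,2)\big)
\]
is PMI with $\alpha=(1,2,1,2,1)$. The corresponding balls are $\{1\}$,
$\{2\}$, $\{1,2,5\}$, $\{1,2,3\}$, and $V$.

\begin{theorem}[{\cite[Theorem 3.2]{YAE16}}]
\label{main}
For every connected graph $\mathcal{G}=(V,E)$, every leader set
$\mathcal{L}\subseteq V$, and every choice of weights
$w:E\to\mathbb{R}^+$,
\begin{equation}
\label{bound}
\rank(\Gamma)\ge\delta_\mathcal{L}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $c>\max_i L_{ii}$ and put $M=cI-L$. By (\ref{lap}), row $i$ of $M$ is
positive in the columns $\mathcal{N}_i\cup\{i\}$ and zero elsewhere.
Hence, if $x\ge0$, then $Mx\ge0$, and $Mx$ is positive at $i$ exactly
when $x$ is positive at $i$ or at a neighbor of $i$. Applying this $r$
times to $b_j=e_{l_j}$ gives
\begin{equation}
\label{ball}
[M^rb_j]_i\neq0\iff \dist(i,l_j)\le r.
\end{equation}

Now take a PMI sequence $(d_{v_1},\dots,d_{v_k})$ with
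$k=\delta_\mathcal{L}$, and let
\[
r_p=\dist(v_p,l_{\alpha(p)}),\qquad z_p=M^{r_p}b_{\alpha(p)}.
\]
Since $M^{r_p}$ is a polynomial in $L$ of degree $r_p\le n-1$, each $z_p$
lies in the range of $\Gamma$. By (\ref{pmi}) and (\ref{ball}), $z_p$ is
nonzero at $v_p$ and zero at $v_q$ for all $q>p$. Thus each $z_p$ is
nonzero at a node where all its predecessors vanish, so $z_1,\dots,z_k$
are linearly independent.
\end{proof}

For the example above with unit weights and $c=3$, listing the rows in
the order $1,2,5,3,4$ gives
\[
\begin{bmatrix} z_1&z_2&z_3&z_4&z_5\end{bmatrix}=
\begin{bmatrix}
1&0&1&1&3\\
0&1&1&1&2\\
0&0&1&0&2\\
0&0&0&1&1\\
0&0&0&0&1
\end{bmatrix}.
\]
Other positive weights change the positive entries but not their
positions. Here $\delta_\mathcal{L}=n$, so (\ref{bound}) holds with
equality. The same is true of a path of any length led from one end.
Hence the bound is tight, as noted in \cite{YAE16}.

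We now compare this proof with the earlier ones. The proofs in
\cite{YAE12,YAE16} use the vectors $(-L)^{r_p}b_{\alpha(p)}$ in place of
$z_p$, and therefore need the lemma
\begin{equation}
\label{old}
[(-L)^r]_{ij}\begin{cases}
=0 & \text{if } r<\dist(i,j),\\
\neq0 & \text{if } r=\dist(i,j).
\end{cases}
\end{equation}
There, $-L$ is written as the adjacency matrix minus the degree matrix,
and its $r^{th}$ power is expanded into a signed sum of noncommuting
products. The zero pattern of each product is matched with that of a
power of the adjacency matrix, which is then read off by counting walks.
In \cite[Lemma~1]{Herman15}, (\ref{old}) is derived from an expansion in
spanning forests. In \cite{vanWaarde17}, its second case is taken as the
definition of a \emph{distance-information preserving} matrix. The
shortest treatment we know is in the proof of \cite[Theorem~3]{Lan26},
for a bound that uses the distance to the nearest leader. It expresses
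the entries as sums over walks, notes that there is no walk below the
critical length, and notes that the terms at the critical length share a
sign. One can also prove (\ref{old}) by induction, with one hypothesis
for the nodes outside a ball and another for the nodes on its boundary.

Each of these derivations has to single out the critical exponent
$r=\dist(i,j)$, because beyond it the terms can cancel. For instance, on
a triangle with $w(1,2)=2$, $w(1,3)=6$, and $w(2,3)=5$, we have
\[
[L^2]_{12}=-16-14+30=0,
\]
although $\dist(1,2)=1$. So (\ref{ball}) is false with $-L$ in place of
$M$. After the shift, no term is negative and nothing can cancel. The
proof of Theorem~\ref{main} therefore needs no expansion into products,
walks, or forests, and it treats the boundary and the interior of a ball
alike. All it uses about $M$ is the effect of a single multiplication.

The positivity of the weights enters only in the description of the rows
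of $M$. The next result shows that this hypothesis cannot be dropped.

\begin{prop}
\label{signed}
Inequality (\ref{bound}) can fail on a connected graph if the weights are
only required to be nonzero.
\end{prop}

\begin{proof}
Take the four-cycle with $w(1,2)=2$, $w(1,3)=6$, $w(2,4)=3$, and
$w(3,4)=-1$, and let node $1$ be the only leader. The sequence
$(d_1,d_2,d_4)=(0,1,2)$ is PMI, so $\delta_\mathcal{L}\ge3$. With
$y=2e_2+6e_3$, (\ref{lap}) gives
\[
Le_1=8e_1-y,\qquad Ly=-40e_1+5y.
\]
Hence every column of $\Gamma$ lies in the span of $e_1$ and $y$, and
$\rank(\Gamma)\le2$.
\end{proof}

Finally, the proof uses neither the symmetry of $L$ nor its zero row
sums. It therefore also yields the directed versions of the bound stated
in \cite{YAE16} and \cite{YSAK20}.

\begin{remark}[Directed Networks]
\label{directed}
Let $\mathcal{G}$ be directed, with $(i,j)\in E$ when $j$ influences $i$.
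Put $\mathcal{N}_i=\{j\mid (i,j)\in E\}$, and let $\dist(i,j)$ be the
length of a shortest directed path from $i$ to $j$, or $\infty$ if there
is none. In (\ref{gamma}), replace $-L$ by any real matrix $X$ whose
off-diagonal entries are positive on $E$ and zero elsewhere. The diagonal
of $X$ is arbitrary. With $M=cI+X$ and $c>\max_i|X_{ii}|$, the proof of
Theorem~\ref{main} applies unchanged to any PMI sequence in which every
$r_p$ is finite, and shows that $\rank(\Gamma)$ is at least the length of
that sequence. If $\mathcal{G}$ is strongly connected, then all distances
are finite and (\ref{bound}) follows.
\end{remark}

\section{Conclusion}
\label{concl}
In this technical note, we gave a short proof of the distance bound of
\cite{YAE16} for connected leader-follower networks with positive
weights. Shifting the Laplacian shows that each ball centered at a leader
is the support of a nonnegative reachable state, and each ball that
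covers a new node then adds one dimension to the controllable subspace.
The argument extends without change to strongly connected directed
networks with positive weights, whereas the bound itself can fail for
signed weights.

\end{document}
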